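# Approximating the Width of a DAG Layering of Prescribed Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how narrowly a directed acyclic graph with $n$ nodes can be layered on at most $H$ layers. When dummy nodes have zero width, we show that a linear program on pairs of nodes can be rounded with no loss in the bounds on the height and the sum of edge spans, and with a loss of $O(\log^2 n\log H)$ in the width. When dummy nodes have arbitrary widths and $t$ is fixed, a linear program on $(2t+1)$-tuples of nodes can be rounded with no loss in the height, and with a loss of $(nH)^{1/t}n^{o(1)}$ in the width and the number of dummy nodes. Both roundings are randomized and take expected polynomial time. In both settings it is $\mathcal{NP}$-hard to approximate the width within any constant factor.

## 1 Introduction

A hierarchical drawing in the style of Sugiyama et al. [17] begins with an assignment of the nodes to horizontal layers. This assignment largely fixes the height of the drawing, its width and the lengths of its edges. The minimum height is given by a longest path, and the sum of edge spans can be minimized in polynomial time [6]. If the number of nodes per layer is prescribed, the Coffman–Graham algorithm comes within a factor 2 of the minimum height [10].

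In this paper we prescribe the height and minimize the width. For unit node widths and zero-width dummy nodes, this is the problem of finishing precedence-constrained unit jobs by a common deadline on the fewest machines. Minimum-width layering with dummy nodes is $\mathcal{NP}$-hard [2] and has been treated by heuristics [14]. We know of no earlier subpolynomial approximation ratio for either problem.

Healy and Nikolov [7] solve the problem exactly by branch-and-cut. They strengthen their integer program *WHS-Layering* with inequalities derived from the gaps between pairs of nodes, and they suggest moving on to triples. This raises a question: *how accurately can the attainable width be determined by looking at a few nodes at a time?*

We give two answers. If dummy nodes have zero width, a relaxation that records only the gaps between pairs determines the width within $O(\log^2 n\log H)$, with the bounds on height and edge spans kept exactly (Theorem 2). Larger tuples can therefore gain at most this factor. By contrast, the linear relaxation of *WHS-Layering* can be wrong by a factor $\Omega(n^{1/3})$. If dummy nodes have positive widths, our pair relaxation fails, but tuples of size $O(1/\varepsilon)$ give a randomized $O(n^\varepsilon)$-approximation for every fixed $\varepsilon>0$ (Theorem 3).

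The closest earlier work concerns bandwidth. The use of local density and high moments in Section 3 follows Feige [5]. Our random perturbation combines Rao's distances to cluster boundaries [15], exponential clustering [13], and the idea of adapting to local volume growth [1,9]. It gives a randomized $O(\log^3 n)$-approximation for both bandwidth and directed bandwidth. For the former, the best earlier ratio we know is $O(\log^3 n\,(\log\log n)^{1/4})$ [4,11]. Section 4 uses a lifting of Sherali–Adams type [16] and treats layering as a min-max cut problem, for which the classical guarantee is the number of cost functions [8]. Recursive randomized rounding has been applied to min-max paths by Li, Xu and Zhang [12].

Section 2 defines the problem and proves the hardness result. Sections 3 and 4 present the two relaxations and their roundings. Section 5 lists what remains open.

## 2 The Layering Problem with Prescribed Height

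Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n\ge4$ nodes and a width function $w:V\cup E\to\mathbb Q_{\ge0}$. A *layering* of height at most $H$ is a map $y:V\to\{1,\dots,H\}$ with $y(u)>y(v)$ for all $(u,v)\in E$. The edge $(u,v)$ has *span* $y(u)-y(v)$, and it has a *dummy node* in each layer strictly between its ends.

**Definition 1.** *The width of layer $i$ is the sum of $w(v)$ over the nodes in that layer and of $w(e)$ over the edges with a dummy node in it. The width of a layering is the largest width of a layer.*

The decision problem of [7] is the following.

**DAG Layering**
*Instance:* $G$, $w$, integers $H$ and $S$, and a rational $W>0$.
*Question:* Does $G$ have a layering whose height, width and sum of spans are at most $H$, $W$ and $S$ respectively?

Deleting a layer that contains no node of $G$ does no harm. We therefore assume $2\le H\le n$ and $S\le n^3$.

The *bandwidth* of a graph is the minimum, over all orderings of its vertices, of the largest distance between the ends of an edge. The *directed bandwidth* of a DAG is the same minimum over topological orderings. Approximating bandwidth within any constant factor is $\mathcal{NP}$-hard [3].

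**Theorem 1.** *Let all nodes have width 1, and let the edges all have width 0 or all have width 1. Approximating the minimum width at a prescribed height within any constant factor is $\mathcal{NP}$-hard.*

*Proof.* Let $F$ be a graph with $p$ vertices and bandwidth $b\ge1$. Put $\ell=p^2(p+3)+1$ and $H=\ell+p-1$. For each vertex $a$ create nodes $a_1,\dots,a_\ell$ and edges $(a_{i+1},a_i)$. Call the $p^2$ multiples of $p+3$ in $\{1,\dots,\ell\}$ *stations*. At each station $i$ add:

- for each edge $ac$ of $F$, the edges $(a_i,c_{i-2})$ and $(c_i,a_{i-2})$;
- for each vertex $a$, a *fan* of $p^2$ new nodes $f$, each with edges $(a_{i+1},f)$ and $(f,a_{i-1})$.

Cut an optimal ordering of $F$ into blocks of $b$ vertices, and let $x_a\in\{0,\dots,p-1\}$ be the number of the block of $a$. Place $a_i$, and its fan if it has one, in layer $i+x_a$. This is a layering. The fans and dummy nodes of different stations occupy different layers, so its width is at most $p^2b+p+p(p-1)\le2p^2b$.

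Conversely, take a layering $y$ of height at most $H$ and width $\omega$. Each offset $y(a_i)-i$ lies in $\{0,\dots,p-1\}$ and is non-decreasing in $i$. There are fewer than $p^2$ increases in all. So at some station $i$ the offset of every $a$ has a constant value $x_a$ on $i-2,\dots,i+1$. Then $|x_a-x_c|\le1$ for each edge $ac$, and the fan of $a$ lies in layer $i+x_a$. Sorting by $x_a$ gives bandwidth at most $2\omega/p^2$. An $\alpha$-approximation for the width thus gives a $4\alpha$-approximation for bandwidth. ∎

## 3 An LP Model on Pairs of Nodes

The following example shows what the linear relaxation of *WHS-Layering* misses.

*Example 1.* Take $m^2$ levels of unit-width nodes. Level $i$ has $m^2$ nodes if $i\equiv1\pmod m$ and one node otherwise. Join every node to all nodes of the level below by edges of width zero, and let $H=m^2+m-1$. There are $m$ large levels and only $m-1$ spare layers, so every layering has width at least $m^2$. Now put each level in one layer and average the $m$ vertical shifts of this layering. The result satisfies the relaxation with $W=m+1$. The ratio is $\Omega(n^{1/3})$.

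The shifts become invisible when positions are measured from a node of the graph. We therefore impose the constraints once from the viewpoint of every node.

### 3.1 The LP Model *Pair-Layering*

Add a node $o$ of width zero with $y(o)=0$, and put $V^+=V\cup\{o\}$. A *link* $(a,b,\beta)$, with $\beta$ an integer, is the requirement $y(a)-y(b)\ge\beta$. The layerings of height at most $H$ are described by the links $(a,b,1)$ for $(a,b)\in E$, together with $(v,o,1)$ and $(o,v,-H)$ for $v\in V$.

For $u,v\in V^+$ and $\gamma\in\{-H,\dots,H\}$, the variable $g^u_{v\gamma}\ge0$ represents the statement $y(v)-y(u)=\gamma$. Write $T^u_v(i)=\sum_{\gamma\ge i}g^u_{v\gamma}$. With real variables $\bar y(v)$, where $\bar y(o)=0$, *Pair-Layering* is

$$\min\sum_{(a,b)\in E}\bigl(\bar y(a)-\bar y(b)\bigr)$$

subject to the following, for all $u,v,\gamma$ and all links $(a,b,\beta)$:

$$\sum_{i} g^u_{vi}=1,\qquad g^u_{u0}=1,\tag{1}$$

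$$T^u_b(\gamma)\le T^u_a(\gamma+\beta),\tag{2}$$

$$\sum_{c\in V}w(c)\,g^u_{c\gamma}+\sum_{e=(c,c')\in E}w(e)\bigl(T^u_c(\gamma+1)-T^u_{c'}(\gamma)\bigr)\le W,\tag{3}$$

$$\sum_{i} i\,g^u_{vi}=\bar y(v)-\bar y(u).\tag{4}$$

For $u=o$, constraints (1)–(3) are the assignment, direction and capacity constraints of [7]. Different viewpoints are connected only by the *mean constraints* (4). Every layering of height at most $H$ and width at most $W$ gives a solution whose value is its sum of spans.

**Theorem 2.** *Let all edges have width zero. From a solution of Pair-Layering of value at most $S$ one can find, in expected polynomial time, a layering of height at most $H$, sum of spans at most $S$, and width $O(W\log^2n\log H)$.*

### 3.2 Rounding the Model

Fix a solution and a node $u$. Draw one $\theta$ uniformly from $(0,1]$ and set $Y(v)=\max\{i:T^u_v(i)\ge\theta\}$ for all $v$. Then $Y(v)$ has distribution $g^u_v$, and $Y(u)=0$. For a link $(a,b,\beta)$, the variable $Y(a)-Y(b)-\beta$ is non-negative by (2). By (4) its mean is the *slack* $\bar y(a)-\bar y(b)-\beta$, which does not depend on $u$.

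Regard the links as undirected edges whose lengths are their slacks, and let $\delta$ be the shortest-path pseudometric. The two links between $v$ and $o$ have total slack $H-1$, so $\delta\le H$. We write $B(v,r)$ for closed balls.

**Lemma 1.** *For $u\in V^+$ and $r\ge1$, the nodes $v$ with $\delta(u,v)\le r$ and $|\bar y(v)-\bar y(u)|\le2r$ have total width at most $34rW$.*

*Proof.* Let $Z(v)=Y(v)-\mathbb EY(v)$. A non-negative variable of mean $\sigma$ has mean absolute deviation at most $2\sigma$. Hence $\mathbb E|Z(a)-Z(b)|$ is at most twice the slack of any link between $a$ and $b$. Summing along a shortest path gives $\mathbb E|Z(v)|\le2\delta(u,v)$.

Each node in question therefore has $\mathbb E|Y(v)|\le4r$, so $|Y(v)|\le8r$ with probability at least $1/2$. Now sum (3) over the at most $17r$ values with $|\gamma|\le8r$. ∎

A perturbation of $\bar y$ that is 1-Lipschitz for $\delta$ preserves all links. The next lemma supplies one that also scatters the nodes.

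**Lemma 2.** *One can sample in polynomial time a function $\phi:V^+\to[-H,H]$ with the following properties, where $\eta=O(\log n)$.*

(a) *Always $|\phi(a)-\phi(b)|\le\delta(a,b)$, and $\mathbb E\phi(v)=0$.*

(b) *If $A\ne\emptyset$ and $\rho=\delta(v,A)>0$, then, given the values of $\phi$ on $A$, the probability that $\phi(v)$ lies in a given interval of length 1 is at most $\eta/\rho$.*

*Proof.* We proceed in four steps.

*Step 1: construction.* Let $J=\lceil\log_2H\rceil$. For $0\le j\le J$ put $\Delta_j=2^j$ and

$$\chi_j(u)=1+\ln\frac{|B(u,8\Delta_j)|}{|B(u,\Delta_j/2)|}.$$

By telescoping, $\sum_j\chi_j(u)\le K:=J+1+4\ln(n+1)$.

Do the following independently for each $j$ and each $\kappa\in\{1,2,4,\dots\}$ with $\kappa\le2K$. Give every node $c$ an exponential variable $\tau_c$ of mean 1 and a variable $\xi_c$ uniform in $[-1,1]$, all independent. Call $u$ *active* if $\kappa\le2\chi_j(u)$. The *centre* of an active node $u$ is the $c\in B(u,4\Delta_j)$ that minimizes $\tau_c\exp(\kappa\delta(u,c)/\Delta_j)$. Active nodes with the same centre form a *cluster*. If $u$ has centre $c$ and cluster $C$, set

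$$\phi_{j,\kappa}(u)=\xi_c\min\{\Delta_j,\ \kappa\,\delta(u,V^+\setminus C)\},$$

where the distance to the empty set is infinite. Set $\phi_{j,\kappa}(u)=0$ for inactive $u$. Note that $\phi_{j,\kappa}(u)$ depends only on the variables at nodes of $B(u,5\Delta_j)$. Finally, let $\phi=\frac1{16K}\sum_{j,\kappa}\phi_{j,\kappa}$.

*Step 2: property (a).* The mean is zero by symmetry. A node $u$ is active for at most $2\chi_j(u)$ values of $\kappa$, so $|\phi|\le\Delta_J/8\le H$.

If $a$ and $b$ share a cluster, their values under $\phi_{j,\kappa}$ differ by at most $\kappa\delta(a,b)$. Otherwise each value has modulus at most $\kappa\delta(a,b)$. Both vanish unless $a$ or $b$ is active, and the values of $\kappa$ for which this happens sum to at most $4(\chi_j(a)+\chi_j(b))$. Summing over $j$ and $\kappa$ gives at most $16K\delta(a,b)$, as required.

*Step 3: one scale.* Fix $v$ and $j$, and write $\Delta=\Delta_j$. Let $\chi=1+\ln(|B(v,5\Delta)|/|B(v,\Delta)|)$, and let $\kappa$ be the power of two in $[\chi,2\chi)$. Every $u\in B(v,\Delta/(20\kappa))$ has $\chi_j(u)\ge\chi$ and is active. Call $j$ *good* if all these nodes have the same centre.

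Put $f(c)=\exp(-\kappa\delta(v,c)/\Delta)$. A node $c\in B(v,3\Delta)$ is their common centre whenever

$$e^{1/10}\tau_c/f(c)<\tau_{c'}/f(c')\quad\text{for all }c'\in B(v,5\Delta)\setminus\{c\}.$$

These events are disjoint. The one for $c$ has probability at least $e^{-1/10}f(c)/\sum_{c'\in B(v,5\Delta)}f(c')$. The part of the denominator outside $B(v,3\Delta)$ is at most

$$|B(v,5\Delta)|e^{-3\kappa}\le e^{-2}|B(v,\Delta)|e^{-\kappa}\le e^{-2}\sum_{c\in B(v,3\Delta)}f(c).$$

Thus $j$ is good with probability at least $e^{-1/10}/(1+e^{-2})>3/4$.

*Step 4: property (b).* Take $\eta=6420K$. We may assume $\rho>10$. Let $j_0$ be the largest $j$ with $10\Delta_j<\rho$, so that $\Delta_{j_0}\ge\rho/20$. Fix all variables except those of the scales $j\le j_0$ at nodes of $B(v,5\Delta_j)$. This determines $\phi$ on $A$. The scales $j\le j_0$ are still good independently, each with probability at least $3/4$.

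Expose the remaining $\tau$'s, and suppose that $j$ is the largest good scale up to $j_0$. The variable $\xi_c$ of the corresponding centre of $v$ has coefficient at least $\Delta_j/(320K)$ in $\phi(v)$. So $\phi(v)$ hits the given interval with probability at most $160K/\Delta_j$. Including the case of no good scale, the total probability is at most

$$\sum_{i=0}^{j_0}4^{-i}\,\frac{160K\,2^i}{\Delta_{j_0}}+4^{-j_0-1}\le\frac{321K}{\Delta_{j_0}}\le\frac\eta\rho.\qquad∎$$

*Proof of Theorem 2.* Put $z=\bar y+\phi$, draw $\theta$ uniformly from $[0,1)$, and set

$$y(v)=\lfloor z(v)+\theta\rfloor-\lfloor z(o)+\theta\rfloor.$$

Since $\delta(a,b)$ is at most the slack of any link between $a$ and $b$, the function $z$ satisfies all links. So does $y$, because each $\beta$ is an integer. Thus $y$ is a layering of height at most $H$. Moreover $\mathbb Ey(v)=\bar y(v)$. The sum of spans is a non-negative integer with mean at most $S$, so it is at most $S$ with probability at least $1/(S+1)\ge1/(2n^3)$.

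Fix a unit interval $I$, and let $L$ be the total width of the nodes with $z(v)\in I$. Call $u$ and $v$ *compatible* if $|\bar y(u)-\bar y(v)|\le1+\delta(u,v)$. Only compatible nodes can both fall in $I$. Lemma 1 with $r=1,2,\dots,2^J$ gives, for every $u$,

$$\sum_{v\text{ compatible with }u}w(v)\min\{1,\eta/\delta(u,v)\}\le R:=34W(1+2\eta J),$$

where the minimum is 1 if $\delta(u,v)=0$.

Condition on given nodes $v_1,\dots,v_k$, not necessarily distinct, falling in $I$. Apply Lemma 2(b) to each $v$ and charge $v$ to its nearest $v_i$. The conditional mean of $L$ is then at most $kR$. Expanding $L^k$ as a sum over sequences of nodes yields $\mathbb EL^{k+1}\le kR\,\mathbb EL^k$. By (1) and (3) every node has width at most $W$, so $\mathbb EL\le nR$. Hence $\mathbb EL^k\le n(kR)^k$ and

$$\Pr[L\ge2kR]\le n2^{-k}.$$

The range of $z$ is covered by $4n$ fixed unit intervals, and each layer is contained in two of them. For $k=\lceil5\log_2n\rceil+4$, the width exceeds $4kR=O(W\log^2n\log H)$ with probability at most $1/(4n^3)$. A trial thus meets all three bounds with probability at least $1/(4n^3)$, and we repeat until one does. ∎

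**Corollary 1.** *Bandwidth and directed bandwidth can be approximated within $O(\log^3n)$ in expected polynomial time.*

*Proof.* The proof above remains valid when further links are added. Take the vertices of the input as unit-width nodes, with $E=\emptyset$ and $H=n$. For bandwidth, add links requiring $|y(u)-y(v)|\le1$ for each input edge. For directed bandwidth, require $0\le y(v)-y(u)\le1$ for each input edge $(u,v)$.

If the optimum is $b\ge1$, cutting an optimal ordering into blocks of $b$ vertices gives a solution with $W=b$. Round a solution for the least feasible integer $W$. List the vertices layer by layer, in topological order within each layer in the directed case. Every edge then has length $O(b\log^3n)$. ∎

## 4 An LP Model on Tuples of Nodes

Theorem 2 does not extend to edges of positive width.

*Example 2.* For $H\ge4$, take two directed paths with common ends, one with $H$ nodes and one with $H-1$. Nodes have width 1, edges of the shorter path have width $H$, and other edges have width 0. There are $H-2$ layerings of height $H$. Each has one dummy node of width $H$, in a different layer for each layering. Every node takes at most two positions. So in the average of these layerings the dummy node lies at any given gap from any given node with probability at most $2/(H-2)$. Hence *Pair-Layering* is feasible with $W=6$.

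The dummy node is detected as soon as the positions of two nodes are fixed. This suggests imposing the capacity constraints conditionally.

### 4.1 The LP Model *$k$-Layering*

A solution of *$k$-Layering* assigns to every set $A$ of at most $k$ nodes a probability distribution on the maps $A\to\{1,\dots,H\}$, subject to three conditions.

- *Consistency:* the distributions agree under restriction.
- *Direction:* every edge points downwards with probability 1.
- *Conditional capacity:* given any placement of at most $k-2$ nodes that has positive probability, the expected width of each layer is at most $W$, and the expected number of dummy nodes is at most $S-|E|$.

The expectations are taken term by term, and each term involves at most two further nodes. Clearing denominators gives a linear program of size $n^{O(k)}$, which is feasible for every yes-instance of DAG Layering. Conditioning a solution on an event of positive probability that involves two nodes gives a solution of *$(k-2)$-Layering*.

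**Theorem 3.** *Let the widths be arbitrary and let $t\ge1$ be an integer. From a solution of $(2t+1)$-Layering one can find, in expected time $n^{O(t)}$, a layering of height at most $H$ and width at most $\alpha W$, with at most $\alpha(S-|E|)$ dummy nodes, where*

$$\alpha=(nH)^{1/t}\,2^{O\left(t\sqrt{\log n\log\log n}\right)}.$$

### 4.2 Rounding the Model

We build a digraph on the $N=n(H+1)$ *points* $(v,i)$ with $v\in V$ and $1\le i\le H+1$. Let $X_{(v,i)}$ be the indicator of $y(v)\ge i$. An arc $(a,b)$ is *crossed* if $X_a=1$ and $X_b=0$. For $1\le i\le H$ there are three kinds of arcs.

- The arc $(v,i)\to(v,i+1)$ is crossed when $v$ lies in layer $i$.
- For $(u,v)\in E$, the arc $(u,i+1)\to(v,i)$ is crossed when this edge has a dummy node in layer $i$.
- The *rigid* arcs $(v,i+1)\to(v,i)$, and $(v,i)\to(u,i+1)$ for $(u,v)\in E$, are never crossed.

The $H$ layer widths and the number of dummy nodes are thus $H+1$ non-negative cost functions, summed over the crossed arcs. Their budgets are $W$ and $S-|E|$.

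Suppose that a set $F$ of non-rigid arcs meets every path from $V\times\{1\}$ to $V\times\{H+1\}$. Let $y(v)$ be the largest $i$ such that $(v,i)$ is reachable from $V\times\{1\}$ without using $F$. The rigid arcs ensure that $y$ is a layering and that the reachable points are exactly those with $X=1$. Hence all crossed arcs lie in $F$. It suffices to find such an $F$ that is cheap in all the costs.

Given a solution of *3-Layering*, put

$$p(a)=\Pr[X_a=1],\quad q(a,b)=\Pr[X_a=1,\,X_b=0],\quad d(a,b)=q(a,b)+q(b,a).$$

Both $q$ and $d$ satisfy the triangle inequality, and $q(a,b)-q(b,a)=p(a)-p(b)$. Set

$$s=\left\lceil\sqrt{\log N/\log\log N}\,\right\rceil,\quad M=2N^{1/s},\quad Q=sM^2,\quad\Gamma=(3200s)^{s+1}.$$

Both $Q$ and $\Gamma$ are $2^{O(\sqrt{\log n\log\log n})}$.

For $r>0$, a *chain* is a sequence of points with $q(x,x')\le r$ whenever $x'$ directly follows $x$. Subchains are always consecutive. A triple $(a,b,Z)$, consisting of two points and a set of points, *captures* a chain if some subchain lies in $Z$ and runs from a point $x$ to a point $x'$ with

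$$q(a,x)\le q(a,b)/3\quad\text{and}\quad q(x',b)\le q(a,b)/3.$$

After conditioning on $X_a=1$ and $X_b=0$, such a subchain starts with $p\ge2/3$ and ends with $p\le1/3$.

**Lemma 3.** *For every set $U$ of points and every $r>0$ one can construct in polynomial time a family of triples $(a,b,Z)$, with $a,b\in Z\subseteq U$, such that:*

(a) *$q(a,b)\ge r$, and $Z$ has $d$-diameter at most $\Gamma r$;*

(b) *each point lies in $Z$ for at most $Q$ triples;*

(c) *every chain in $U$ along which $p$ falls by at least $\Gamma r/2$ from start to end is captured by some triple.*

*Proof.* Put $\rho_j=(3200s)^jr$ and $h_j=50s\rho_j$, so that $\rho_j=64h_{j-1}$. Balls are now closed $d$-balls in $U$.

*Step 1: the family.* Call $x$ *$j$-heavy* if $|B(x,h_j)|\ge M^j$. Every point is 0-heavy and none is $s$-heavy. Let $A_j$ be a maximal set of $j$-heavy points at mutual distances greater than $2h_j$. For $1\le j\le s$ take all triples $(a,b,B(a,h_j/4))$ such that $a,b\in A_{j-1}$, the point $a$ is not $j$-heavy, $d(a,b)\le h_j/4$ and $q(a,b)\ge r$. Property (a) is immediate.

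For (b), consider the triples of level $j$ whose sets contain a given point, and let $a_0$ be the first entry of one of them. All their entries $a,b$ lie within $3h_j/4$ of $a_0$. The balls of radius $h_{j-1}$ around distinct entries are disjoint, have at least $M^{j-1}$ points each, and lie in $B(a_0,h_j)$. As $a_0$ is not $j$-heavy, there are fewer than $M$ entries, and so fewer than $M^2$ such triples.

*Step 2: the induction.* Define

$$\Psi_j(x,x')=q(x,x')+\tfrac js\bigl(p(x)-p(x')\bigr).$$

For $0\le j\le s$ this function satisfies the triangle inequality, and $\Psi_j\le2q$. A *$j$-stretch* is a chain from $x$ to $x'$ with $\Psi_j(x,x')\ge\rho_j$. We claim that *every $j$-stretch in $U$ is captured or has a point within $3h_j$ of $A_j$.* This implies (c), since the chains in (c) are $s$-stretches and $A_s$ is empty. The claim holds for $j=0$. For $j\ge1$ it suffices to treat an uncaptured $j$-stretch, from $x_0$ to $x_1$ say, no proper subchain of which is a $j$-stretch.

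*Step 3: confining the stretch.* By minimality and the triangle inequality, $\Psi_j(x_0,x)\ge0$ at all points $x$ of the stretch. Let $\lambda(x)=p(x)-p(x_0)$ and

$$f(x)=\Psi_{j-1}(x_0,x)=\Psi_j(x_0,x)+\lambda(x)/s.$$

If $\lambda(x_1)\ge0$, then $f(x_1)\ge\rho_j$. Otherwise $f(x_1)\ge q(x_0,x_1)\ge\rho_j/2$. So there is a first point $x_2$ with $f(x_2)\ge\rho_j/2$. One step raises $f$ by at most $2r\le2\rho_{j-1}$. Up to $x_2$ we therefore have $f\le\rho_j$ and $\lambda\le sf\le s\rho_j$, and hence

$$d(x_0,x)=2f(x)+\Bigl(1+\tfrac{2(j-1)}s\Bigr)\lambda(x)\le5s\rho_j.\tag{5}$$

*Step 4: finding the triple.* The subchain from $x_0$ to the first point with $f\ge\rho_{j-1}$ is a $(j-1)$-stretch on which $f\le3\rho_{j-1}$. The subchain to $x_2$ from the last earlier point with $f\le\rho_j/2-\rho_{j-1}$ is a later $(j-1)$-stretch on which $f\ge\rho_j/2-3\rho_{j-1}$. Neither is captured. By induction they contain points $x$ and $x'$, respectively, within $3h_{j-1}$ of points $a,b\in A_{j-1}$. Now

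$$q(x,x')\ge\tfrac12\bigl(f(x')-f(x)\bigr)\ge\rho_j/4-3\rho_{j-1}\ge15h_{j-1},$$

so $q(a,b)\ge9h_{j-1}\ge r$. By (5), the point $b$ and the subchain from $x$ to $x'$ lie within $10s\rho_j+6h_{j-1}\le h_j/4$ of $a$. If $a$ were not $j$-heavy, the triple $(a,b,B(a,h_j/4))$ would belong to the family and capture the stretch. So $a$ is $j$-heavy, and $d(x,A_j)\le3h_{j-1}+2h_j\le3h_j$. ∎

*Proof of Theorem 3.* Let $m=\lceil3Q(8N)^{1/t}\rceil$ and $r=1/(3m\Gamma)$. Divide $[1/3,2/3]$ into $m$ closed intervals of length $\Gamma r$. The procedure `Separate` receives a set $U$ of points and a solution of the model, and works as follows.

1. Choose one of the intervals, $I=[\theta,\theta+\Gamma r]$, uniformly at random.
2. Add to $F$ every arc $(a,b)$ inside $U$ with $q(a,b)>r$, $p(a)\ge\theta$ and $p(b)\le\theta+\Gamma r$.
3. *Select* each triple $(a,b,Z)$ of Lemma 3 for which $Z$ has a point with $p\in I$. Call `Separate` on $Z$, with the solution conditioned on $X_a=1$ and $X_b=0$.

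The first call has depth 0 and receives all points. We abandon the trial if a call of depth $t$ is requested, so every executed call has a solution of *3-Layering*. Rigid arcs have $q=0$ and never enter $F$.

*Step 1: termination.* On $Z$ the function $p$ varies by at most $\Gamma r$, so a triple is selected with probability at most $3/m$. By Lemma 3(b), the expected number of requested calls of depth $t$ that contain a given point is at most $(3Q/m)^t\le1/(8N)$. The trial is abandoned with probability at most $1/8$.

*Step 2: separation.* Suppose the trial is not abandoned. We show, from the deepest calls upwards, that $F$ meets every path in $U$ from a point with $p\ge2/3$ to a point with $p\le1/3$.

Take such a path that avoids the arcs added by the call itself. Let $x'$ be its first point with $p\le\theta+r$, and let $x$ be the last earlier point with $p\ge\theta+\Gamma r-r$. Each arc between $x$ and $x'$ meets both conditions on $p$ in line 2, so it has $q\le r$. This subpath is therefore a chain. All its values of $p$ lie in $I$, and $p$ falls along it by at least $\Gamma r-2r\ge\Gamma r/2$. Some triple captures it, that triple is selected, and the claim for the corresponding call gives an arc of $F$ on the path.

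For the first call this is the required separation, since $p=1$ on $V\times\{1\}$ and $p=0$ on $V\times\{H+1\}$.

*Step 3: cost.* Fix one of the $H+1$ cost functions $c$. If its budget is zero, arcs of positive cost have $q=0$ and never enter $F$. Otherwise scale the budget to 1. For each call, conditional capacity gives

$$\ell:=\sum_{e\text{ inside }U}c(e)q(e)\le1.$$

Let $D$ be the cost of the arcs added by the call, plus the sum of $\frac1r\sum_{e\text{ inside }Z}c(e)q(e)$ over its selected triples. Since $q(a,b)\ge r$, each such term bounds the value of $\ell$ in the corresponding subcall.

An arc with $q>r$ is added with probability at most $(q/(\Gamma r)+2)/m\le9\Gamma q$. With $C=9\Gamma(Q+1)$, Lemma 3(b) gives

$$0\le D\le(Q+1)\ell/r\le mC,\qquad\mathbb ED\le9\Gamma\ell+\frac3m\cdot\frac{Q\ell}r=C\ell.$$

Put $\Lambda_0=1$, and let $\Lambda_{i+1}$ be the sum of $D$ over the calls of depth $i$. The values of $\ell$ in these calls sum to at most $\Lambda_i$. Given the earlier choices, their values of $D$ are independent, and $\mathbb E\exp(D/(mC))\le\exp(2\,\mathbb ED/(mC))$. By Markov's inequality,

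$$\Pr[\Lambda_{i+1}>2C\Lambda_i+mC\zeta]\le e^{-\zeta}.$$

Take $\zeta=\ln(8t(H+1))$. With probability at least $7/8$ we have $\Lambda_i\le(3C)^im\zeta$ for all $i\le t$ and all cost functions. Each cost of $F$ is then at most

$$\sum_{i=1}^t\Lambda_i\le2(3C)^tm\zeta,$$

which is a bound of the stated form $\alpha$. A trial takes time $n^{O(t)}$ and succeeds with probability at least $3/4$, and we repeat until one does. ∎

## 5 Conclusions

When dummy nodes have no width, the gaps between pairs of nodes determine the minimum width at a prescribed height up to a polylogarithmic factor. With arbitrary widths, tuples of bounded size determine it up to any fixed positive power of $n$. We have not implemented either method, and the constants in our analysis are large.

Three questions remain. The first is to close the gap between the constant-factor hardness of Theorem 1 and the ratio in Theorem 2. The second is whether tuples of bounded size give a polylogarithmic ratio when edges have positive width. The third is whether the bound on the sum of spans can be kept exactly in Theorem 3.

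## References

1. I. Abraham, Y. Bartal, and O. Neiman. Advances in metric embedding theory. *Advances in Mathematics*, 228(6):3026–3126, 2011.
2. J. Branke, S. Leppert, M. Middendorf, and P. Eades. Width-restricted layering of acyclic digraphs with consideration of dummy nodes. *Information Processing Letters*, 81(2):59–63, 2002.
3. C. Dubey, U. Feige, and W. Unger. Hardness results for approximating the bandwidth. *Journal of Computer and System Sciences*, 77(1):62–90, 2011.
4. J. Dunagan and S. Vempala. On Euclidean embeddings and bandwidth minimization. In *APPROX-RANDOM 2001*, volume 2129 of *LNCS*, pages 229–240. Springer-Verlag, 2001.
5. U. Feige. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 60(3):510–539, 2000.
6. E. R. Gansner, E. Koutsofios, S. C. North, and K.-P. Vo. A technique for drawing directed graphs. *IEEE Transactions on Software Engineering*, 19(3):214–230, 1993.
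7. P. Healy and N. S. Nikolov. A branch-and-cut approach to the directed acyclic graph layering problem. In *GD 2002*, volume 2528 of *LNCS*, pages 98–109. Springer-Verlag, 2002.
8. A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5):262–266, 2009.
9. R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis*, 15(4):839–858, 2005.
10. S. Lam and R. Sethi. Worst case analysis of two scheduling algorithms. *SIAM Journal on Computing*, 6(3):518–536, 1977.
11. J. R. Lee. Volume distortion for subsets of Euclidean spaces. *Discrete & Computational Geometry*, 41(4):590–615, 2009.
12. S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust s-t path. In *Proceedings of ICALP*, 2024.
13. G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.
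14. N. S. Nikolov, A. Tarassov, and J. Branke. In search for efficient heuristics for minimum-width graph layering with consideration of dummy nodes. *ACM Journal of Experimental Algorithmics*, 10, 2005.
15. S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *Proceedings of the Symposium on Computational Geometry*, 1999.
16. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.
17. K. Sugiyama, S. Tagawa, and M. Toda. Methods for visual understanding of hierarchical system structures. *IEEE Transactions on Systems, Man, and Cybernetics*, 11(2):109–125, 1981.
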